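# TOTAL-EFFECT TEST IS SUPERFLUOUS ONLY FOR SHALLOW MEDIATION DIAGRAMS

Claude

*Autonomous unpublished manuscript*

*Abstract.* Whether a mediation analysis should test the total effect of $X$ on $Y$ is an old dispute. With one mediator, the test is superfluous for complementary mediation and can erroneously reject indirect-only mediation. These are statements about two path diagrams. We ask what happens in an arbitrary diagram when every arrow is significant and all paths agree in sign. This study 1) defines an integer $h$, the depth of the diagram, by iterating a disjoint-paths condition; 2) proves that the correlation of $X$ and $Y$ is at least $\lambda^h$, where $\lambda$ is the weakest partial correlation of an arrow, with an exponent that is optimal for every diagram; 3) proves that the Sobel statistic of the total effect is at least $h^{-1/2}$ times the weakest arrow statistic; 4) characterizes the diagrams for which the total-effect test is superfluous, for both the $F$-test and the Sobel test. We also show that, with two or more parallel mediators, significant paths of concordant sign force a significant Sobel test of the total indirect effect. With one mediator this is false.

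*Key words and phrases:* Complementary mediation; Menger's theorem; path diagram; Sobel test; total-effect test.

## 1. Introduction

The causal steps of Baron and Kenny (1986) admit a claim of mediation only after the total effect has been found significant. Jiang et al. (2021) proved that this step adds nothing when the arrows $X\to M$, $M\to Y$ and $X\to Y$ are significant and the two paths agree in sign. Han et al. (2023) proved that the step can overturn the claim when only $X\to M$ and $M\to Y$ are significant, even if the signs still agree. Cancellation between paths is therefore not the only way for the total-effect test to fail. The arrangement of the significant arrows matters too.

Applied models often have several mediators. *For which diagrams does the significance of every arrow, without competition, force the significance of the total effect? When it does not, how much evidence can be lost?*

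This study has four tasks. 1) Identify the feature of the diagram that controls the loss. 2) Find the worst-case order of the sample size needed by the total-effect $F$-test, for every diagram. 3) Bound the loss for the Sobel test of the total effect. 4) For both tests, decide for every diagram whether the test is superfluous or erroneous.

## 2. Debate on Total-Effect Test with Several Mediators

A *mediation diagram* $G$ is a directed acyclic graph on a finite set $V$, with two distinguished vertices $X\ne Y$, in which every vertex lies on a path from $X$ to $Y$. All paths are directed, and a single vertex counts as a path. The model is

$$U_j=\sum_{i\in \mathrm{pa}(j)}\beta_{ij}U_i+\varepsilon_j,\qquad j\in V, \tag{2.1}$$

where $\mathrm{pa}(j)$ is the set of parents of $j$ and the errors $\varepsilon_j\sim N(0,\sigma_j^2)$, $\sigma_j>0$, are independent. Intercepts are fitted but left out of the notation. We write $\theta=(\beta,\sigma)$, and use $X,Y$ also for $U_X,U_Y$.

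The weight of a path is the product of its coefficients. Let $T_{wv}$ be the total weight of the paths from $w$ to $v$. Then $U_v=\sum_wT_{wv}\varepsilon_w$, and the total effect is $c=T_{XY}$. Extending the terminology of Zhao, Lynch and Chen (2010), we call $\theta$ *complementary* if all paths from $X$ to $Y$ have nonzero weights of the same sign.

Earlier work falls into three groups.

*1) Rejection regions.* Jiang et al. (2021) turned the debate into a question about inclusions between rejection regions, and Han et al. (2023) treated the remaining types of mediation. Both consider one mediator. Our formulation is theirs.

*2) Power comparisons.* Shrout and Bolger (2002) advised relaxing the test for distal processes. Kenny and Judd (2014), O'Rourke and MacKinnon (2015) and Wang (2018) studied its low power in models with one or two mediators. Romanescu (2024) compared tests of total and direct effects in complete diagrams, and noted that positive coefficients favor the former. In a chain, correlations multiply (Wright, 1934), so "distal" means long. To our knowledge, no corresponding measure has been found for general diagrams.

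*3) Structure of Gaussian diagrams.* Sullivant, Talaska and Draisma (2010) expressed generic ranks of covariance submatrices through disjoint paths and separators. We borrow that technique. Lodhia et al. (2023) studied models with nonnegative coefficients, and Guo and Perković (2022) studied the efficiency of recursive least squares for total effects. These papers do not address the comparison between the total effect and the weakest arrow.

Section 3 sets up the geometry and defines the depth. Section 4 treats the $F$-test, and Sections 5 and 6 treat the Sobel test. Section 7 gives examples and Section 8 concludes. The longer proofs are in Section S1 of the Supplementary Material.

## 3. A Geometric Perspective on Mediation Diagrams

### 3.1 Criteria as Inclusions of Rejection Regions

The data consist of $n>|V|$ observations. We assume throughout that the data matrix, with its constant column, has full column rank. Let $\mathcal R_+(\alpha)$ be the set of data for which the fitted coefficients are complementary and every arrow is significant at level $\alpha$. Let $\mathcal R_c(\alpha)$ be the rejection region of the total-effect test. All tests are two-sided.

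The total-effect test is *superfluous* for $G$ if
$$\mathcal R_+(\alpha)\subseteq\mathcal R_c(\alpha)\quad\text{for all }\alpha\in(0,1)\text{ and all }n.$$
It is *erroneous* for $G$ if
$$\mathcal R_+(\alpha)\setminus\mathcal R_c(\alpha)\neq\emptyset\quad\text{for every }\alpha\in(0,1)\text{ and all sufficiently large }n.$$

### 3.2 Estimating and Testing the Effects

Regard centered variables as vectors, with covariance as the inner product. For $j\neq X$, let $E_j$ be the span of the parents of $j$. Let $U_i^*$, $i\in\mathrm{pa}(j)$, be the dual basis of $E_j$, whose dependence on $j$ we suppress. Thus $\langle W,U_i^*\rangle$ is the coefficient of $U_i$ in $W\in E_j$, and $1/\|U_i^*\|$ is the residual standard deviation of $U_i$ given the other parents. Put

$$r_{ij}=\frac{\beta_{ij}}{\sigma_j\|U_i^*\|},\qquad \tau=\min_{i\to j}|r_{ij}|,\qquad \lambda=\frac{\tau}{(1+\tau^2)^{1/2}}. \tag{3.1}$$

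The partial correlation of $U_i$ and $U_j$ given the other parents of $j$ is $r_{ij}/(1+r_{ij}^2)^{1/2}$. So $\lambda$ is the weakest partial correlation of an arrow. Let $\rho$ be the correlation of $X$ and $Y$.

In the *LSE-$F$ framework*, each equation is fitted by least squares and each arrow is tested by its $F$-test. The arrow $i\to j$ is significant when the sample version of $|r_{ij}|$ exceeds $r^*_{\nu_j}$. Here $\nu_j=n-1-|\mathrm{pa}(j)|$, and $r^*_\nu$ is the upper $\alpha$-quantile of $|N(0,1)|/\chi_\nu$, with independent numerator and denominator. It decreases in $\nu$, and $\nu^{1/2}r_\nu^*\to z_{\alpha/2}$. The total effect is tested by regressing $Y$ on $X$.

In the *LSE-Wald framework*, $\hat\theta$ is the maximum likelihood estimate, whose coefficients are again the least squares estimates. Standard errors come from the expected information at $\hat\theta$. The total effect is tested by the delta method of Sobel (1982). Different equations have orthogonal scores and $\partial c/\partial\beta_{ij}=T_{Xi}T_{jY}$, so the statistics are

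$$Z_{ij}=n^{1/2}r_{ij}(\hat\theta),\qquad S=n^{1/2}\,\frac{c(\hat\theta)}{\omega(\hat\theta)},$$

where

$$\omega^2=\sum_{j\ne X}T_{jY}^2\,\sigma_j^2\,\|g_j\|^2,\qquad g_j=\sum_{i\in\mathrm{pa}(j)}T_{Xi}U_i^*. \tag{3.2}$$

Their absolute values are compared with $z_{\alpha/2}$. For $X\to M\to Y$, $S$ is the usual Sobel statistic up to degrees of freedom.

### 3.3 Normalizing the Variables

Multiplying variables by nonzero constants changes none of $|r_{ij}|$, $|\rho|$, $\omega/|c|$ or the tests. If $\theta$ is complementary, all paths from $X$ to a given $v$ have the same sign, because they can be continued to $Y$ by a common path. Multiplying each $U_v$ by this sign makes all coefficients positive.

We may therefore assume that $\theta$ is *positive*, meaning that all $\beta_{ij}>0$, and that $\|X\|=1$. Then $T_{Xv}=\langle U_v,X\rangle$, and $g_j$ is the projection of $X$ onto $E_j$.

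For $n>|V|$, every positive definite matrix is the sample covariance of some data. Any parameter value can thus be realized by a data set with an exact fit.

### 3.4 Depth of a Diagram

A set $P$ is *linked from* $A$ if there are $|P|$ vertex-disjoint paths from $A$ to $P$. A set $C$ *separates* $A$ from $P$ if it meets every path from $A$ to $P$, endpoints included. By Menger's (1927) theorem, the maximum number of disjoint paths from $A$ to $P$ equals the minimum size of a separator. Each path of a maximum family contains exactly one vertex of a minimum separator, so that separator is linked from $A$.

Starting from $L_0=V$, define for $j\neq X$

$$\delta_k(j)=|\mathrm{pa}(j)|-\text{(maximum number of disjoint paths from }L_k\text{ to }\mathrm{pa}(j)),$$
$$L_{k+1}=\{j\ne X:\ \delta_k(j)=0\}. \tag{3.3}$$

Then $L_1=V\setminus\{X\}$, and $L_2$ consists of the vertices other than $X$ and its children. By induction, the sets decrease. Every vertex of $L_{k+1}$ has a proper ancestor in $L_k$, so they are eventually empty. The *level* of $v$ and the *depth* of $G$ are

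$$\ell(v)=\max\{k:v\in L_k\},\qquad h=\max_v\ell(v).$$

The depth is found by at most $|V|^2$ maximum-flow computations. It equals one exactly when $X$ is a parent of every other vertex. By induction, $\ell(v)$ lies between the lengths of the shortest and longest paths from $X$ to $v$.

## 4. Total-Effect $F$-Test is Superfluous Only at Depth One

The vectors whose correlation with $X$ is at least $\lambda^k$ form, with zero, a convex cone
$$\mathcal K_k=\{W:\langle W,X\rangle\ge\lambda^k\|W\|\}.$$
We want to show that $Y\in\mathcal K_h$. The induction needs a statement about parts of variables.

For $C\subseteq V$, let $U_v^C$ be obtained from $U_v=\sum_wT_{wv}\varepsilon_w$ by keeping only the paths that avoid $C$. In particular, $U_v^C=0$ for $v\in C$. Splitting the other paths at their last vertex in $C$ gives

$$U_v=U_v^C+\sum_{w\in C}F^C_{wv}U_w, \tag{4.1}$$

where $F^C_{wv}$ is the total weight of the paths from $w$ to $v$ with no other vertex in $C$.

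**Lemma 1.** *Let $\theta$ be positive and $k\ge0$. If $C$ is linked from $L_{k+1}$ and separates $L_{k+1}$ from $v$, then $U_v^C\in\mathcal K_k$.*

Taking $k=h$ and $C=\emptyset$ gives the first half of the next theorem. Let $\Theta(t)$ be the set of complementary parameters with $\tau\geq t$.

**Theorem 1.** *For every diagram and every complementary $\theta$,*
$$|\rho|\ge\lambda^h.$$
*Conversely, there is a constant $K=K(G)$ such that, for all sufficiently small $t>0$, some $\theta\in\Theta(t)$ has $|\rho|\le Kt^h$.*

**Corollary 1.** *In the LSE-$F$ framework, fix $G$ and $\alpha$ and let $t_n\to0$. Then*
$$\inf_{\Theta(t_n)}P_\theta\{\mathcal R_+(\alpha)\}\to1\iff nt_n^2\to\infty,$$
$$\inf_{\Theta(t_n)}P_\theta\{\mathcal R_c(\alpha)\}\to1\iff nt_n^{2h}\to\infty.$$

Thus, if the arrows need a sample of order $n_0$, the total effect needs one of order $n_0^h$ in the worst case.

We now turn to the rejection regions. Suppose that $h=1$ and the data lie in $\mathcal R_+(\alpha)$. Work with centered data vectors, positive fitted coefficients and $\|X\|=1$. The set
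$$\mathcal K=\{W:\langle W,X\rangle>r^*_{n-2}\|W-\langle W,X\rangle X\|\}$$
is closed under addition and positive scaling. The residual $e_j$ of equation $j$ is orthogonal to $X$. Also $\|U_X^*\|\ge1$, since $\langle U_X^*,X\rangle=1$. Significance of $X\to j$ therefore gives
$$\hat\beta_{Xj}>r^*_{\nu_j}\|e_j\|\ge r^*_{n-2}\|e_j\|,$$
that is, $\hat\beta_{Xj}X+e_j\in\mathcal K$. Adding the terms of the other parents shows, by induction, that $U_j\in\mathcal K$ for all $j\neq X$. In particular $Y\in\mathcal K$, so the total effect is significant.

Suppose instead that $h\ge2$. Take $t=2z_{\alpha/2}n^{-1/2}$ in Theorem 1, and realize that parameter by data with an exact fit. For large $n$ every arrow is significant. The sample correlation of $X$ and $Y$ is $O(n^{-1})$, so the total effect is not. We have proved the following.

**Theorem 2.** *In the LSE-$F$ framework, the total-effect test is superfluous if $h=1$ and erroneous if $h\ge2$.*

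For the triangle, this recovers the theorem of Jiang et al. (2021).

## 5. Sobel Test of the Total Effect Loses at Most a Factor of the Depth

Define
$$\kappa(G)=\sup_{\theta\text{ complementary}}\frac{\tau^2\omega^2}{c^2}.$$
Equivalently, $\kappa$ is the supremum of $\min Z_{ij}^2/S^2$ over data with a complementary fit. It is the worst-case factor by which $n$ must grow for the total effect to reach the noncentrality that the weakest arrow had.

**Theorem 3.** *For every diagram,*
$$\lceil h/2\rceil\le\kappa(G)\le h.$$
*For each $h$, every integer in this range is attained by some diagram. In particular, in the LSE-Wald framework, every data set with a complementary fit satisfies*
$$|S|\ge h^{-1/2}\min_{i\to j}|Z_{ij}|.$$

The depth is an exponent for the $F$-test, but only a multiplier for the Sobel test. The bound involves neither the number of mediators nor their collinearity.

The lower bound concentrates the effect on one path. A *marked path* is a path $\pi$ from $X$ to $Y$ with distinct vertices $j_1,\dots,j_q$ on it, in this order, such that:

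- (M1) $j_1$ immediately follows $X$;
- (M2) for $m\ge2$, every proper ancestor of $j_m$ has level at most $2m-2$;
- (M3) for $m\ge2$, the parents of $j_m$ other than its predecessor on $\pi$ are linked from $L_{2m-2}$ by paths disjoint from $\pi$.

**Lemma 2.** *Suppose $G$ has a marked path with $q$ marks, and let $\eta>0$. For all sufficiently small $t>0$, some $\theta\in\Theta(t)$ has $t^2\omega^2/c^2\ge q-\eta$.*

## 6. Sobel Test Can Be Superfluous Without a Direct Effect

With one mediator, the Sobel statistic has absolute value $(t_a^{-2}+t_b^{-2})^{-1/2}$, which is below both $|t_a|$ and $|t_b|$. One might expect a loss whenever the direct arrow is missing. The next theorem shows otherwise.

**Theorem 4.** *In the LSE-Wald framework, consider the condition*
$$\delta_2(j)\ge2\quad\text{for every }j\in L_2. \tag{6.1}$$
*If it holds, then $\kappa(G)=1$ and the total-effect test is superfluous. If it fails, then $\kappa(G)\ge2$ and the test is erroneous.*

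Condition (6.1) says that the $p$ parents of any $j\in L_2$ can be separated from $L_2$ by at most $p-2$ vertices. It implies $h\le2$. The number two enters through the following inequality, which needs two orthogonal directions.

**Lemma 3.** *Let $u_1,\dots,u_p$ be a basis of a Euclidean space, with dual basis $u_i^*$. Let $t>0$, $a_i>0$ and $b_i\ge t\|u_i^*\|$. Suppose that $y,y'$ are orthonormal, and that $\psi,\chi$ are linear functionals with*
$$\psi(y)=\chi(y'),\qquad \psi(u_i)^2+\chi(u_i)^2\le a_i^2\quad\text{for all }i.$$
*Then*
$$\psi\Big(\sum b_iu_i\Big)^2+t^2\Big\langle y,\sum a_iu_i^*\Big\rangle^2\le\Big(\sum a_ib_i\Big)^2.$$

The lemma also applies to the usual parallel mediator analysis (Preacher and Hayes, 2008), where the mediators may have correlated errors. Regress each $M_i$ on $X$ to get $\hat a_i$. Regress $Y$ on $X,M_1,\dots,M_p$ to get $\hat b_i$ and the residual mean square $s^2$. Let $\Gamma$ be the Gram matrix of the residual vectors of the mediators, and let $S_{XX}$ be the centered sum of squares of $X$. The standard covariance estimates and the Sobel statistic of the total indirect effect are

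$$\hat V_a=\frac{\Gamma}{(n-2)S_{XX}},\qquad \hat V_b=s^2\Gamma^{-1},\qquad S_{\rm ind}=\frac{\hat a^T\hat b}{(\hat b^T\hat V_a\hat b+\hat a^T\hat V_b\hat a)^{1/2}}.$$

**Theorem 5.** *If $p\ge2$ and the products $\hat a_i\hat b_i$ are nonzero with a common sign, then*
$$|S_{\rm ind}|\ge\min_i\min(|t_{a_i}|,|t_{b_i}|),$$
*where $t_{a_i},t_{b_i}$ are the ordinary least squares $t$-statistics.*

This holds for all such data of full rank, whatever the direct effect and the correlations among the mediators. Equality holds when $p=2$ and the four statistics are equal.

## 7. Numerical Illustrations

Table 1 applies the results to six diagrams. The value $\kappa=3$ in the fifth row comes from the series argument of Section S1.4. The last two diagrams have the same shortest and longest path lengths from $X$ to $Y$, yet different depths.

**Table 1.** Depth and outcome of the total-effect test.

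| Arrows | $h$ | $\kappa$ | LSE-$F$ | LSE-Wald |
|---|---|---|---|---|
| $X\to M\to Y$, $X\to Y$ | 1 | 1 | Superfluous | Superfluous |
| $X\to M\to Y$ | 2 | 2 | Erroneous | Erroneous |
| $X\to M_i\to Y$, $i\le p$, $p\ge2$ | 2 | 1 | Erroneous | Superfluous |
| $X\to M_1\to M_2\to Y$, $X\to Y$ | 2 | 2 | Erroneous | Erroneous |
| $X\to M_1\to M_2\to M_3\to Y$, $X\to M_3$ | 3 | 3 | Erroneous | Erroneous |
| The previous row with $M_2\to Y$ added | 2 | 2 | Erroneous | Erroneous |

The fourth row shows that a significant, complementary direct effect does not protect the total-effect test. Let $X,M_1,M_2$ have unit variance, with
$$M_1=0.2X+\varepsilon_1,\qquad M_2=0.2M_1+\varepsilon_2,\qquad Y=M_2+0.04X+\varepsilon_Y,\qquad \sigma_Y=0.2.$$
Take $n=200$ observations with exactly this covariance. The three arrows of the indirect path have $t$-statistics $2.87$, $2.87$ and $70.1$, and the direct arrow has $2.80$. All four pass at the $0.01$ level. The total effect has $t=1.10$.

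## 8. Conclusions and Discussions

### 8.1 Main Findings

Without competition between paths, one integer governs the worst-case behavior of the total-effect test. Table 2 collects the results.

**Table 2.** Summary for a diagram of depth $h$ whose arrows need sample size $n_0$.

| Framework | Superfluous exactly when | Worst-case sample size for the total effect |
|---|---|---|
| LSE-$F$ | $h=1$ | of order $n_0^h$ |
| LSE-Wald | (6.1) holds | $\kappa n_0$, with $\lceil h/2\rceil\le\kappa\le h$ |

### 8.2 Implications

The depth makes the notion of a distal process precise, and it can be computed before any data are collected. At depth one, a complementary fit with significant arrows cannot fail the total-effect $F$-test. At greater depth such a failure can occur with a perfectly fitting model, and it need not indicate a competing path. The Sobel test loses much less, but its validity relies on the omitted arrows really being absent.

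### 8.3 Future Research

For $h\ge3$, we determine $\kappa(G)$ in general only within a factor of two, and we do not know whether it is always an integer. Correlated errors are covered only by Theorem 5. Bootstrap tests are not treated.

## Supplementary Material

## S1. Technical Proofs

Throughout, $\theta$ is positive and $\|X\|=1$.

### S1.1 Proof of Lemma 1

We use induction on $v$ in a topological order, for all $k$ and $C$ at once. If $v\in C$, then $U_v^C=0$. If $v=X\notin C$, then $U_v^C=X$. Both lie in every $\mathcal K_k$. In the remaining case, separation forces $v\notin L_{k+1}$. Hence $k\ge1$, and $\mathrm{pa}(v)$ is not linked from $L_k$.

*Step 1: a second separator.* Let $C'$ be a minimum separator of $L_k\cup C$ from $\mathrm{pa}(v)$. Take $|C'|$ disjoint paths from $L_k\cup C$ to $\mathrm{pa}(v)$. Shorten them so that only their first vertices lie in $L_k\cup C$, and call the resulting family $\mathcal Q$.

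Let $R_w$, $w\in C$, be disjoint paths from $L_{k+1}$, with $R_w$ ending at $w$. Each $R_w$ meets $C$ only at $w$. Suppose $R_w$ met some $Q\in\mathcal Q$ at a vertex other than $w$. Following $R_w$ to that vertex, then $Q$, then the arrow into $v$, would give a path from $L_{k+1}$ to $v$ avoiding $C$. This is impossible.

We can therefore prolong each member of $\mathcal Q$ that starts at some $w\in C$ backward along $R_w$. This yields $|C'|$ disjoint paths from $L_k$ to $\mathrm{pa}(v)$, each meeting $C'$. It follows that $|C'|<|\mathrm{pa}(v)|$, that $C'$ is linked from $L_k$, and that $C'$ consists of proper ancestors of $v$. By induction,
$$W_i:=U_i^{C'}\in\mathcal K_{k-1}\quad\text{for all }i\in\mathrm{pa}(v).$$

*Step 2: the error at $v$ is small.* By (4.1), the vectors $U_i-W_i$ lie in a space of dimension $|C'|<|\mathrm{pa}(v)|$. So there are numbers $x_i$, not all zero, with
$$A:=\sum x_iU_i=\sum x_iW_i.$$
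The $U_i$ are linearly independent, so $A\ne0$. Since $|x_i|\le\|A\|\|U_i^*\|$ and $\|A\|\le\sum|x_i|\|W_i\|$, we get $\sum\|U_i^*\|\|W_i\|\ge1$. By (3.1),
$$B:=\sum\beta_{iv}\|W_i\|\ge\tau\sigma_v.$$

Now $U_v^{C'}=\sum\beta_{iv}W_i+\varepsilon_v$, and $\varepsilon_v$ is orthogonal to $X$ and to every $W_i$. Hence
$$\langle U_v^{C'},X\rangle\ge\lambda^{k-1}B,\qquad \|U_v^{C'}\|\le(B^2+\sigma_v^2)^{1/2}\le B/\lambda.$$
Thus $U_v^{C'}\in\mathcal K_k$.

*Step 3: returning to $C$.* Since $v\notin C$ and $C'$ separates $C$ from $\mathrm{pa}(v)$, every path to $v$ that avoids $C'$ also avoids $C$. Splitting paths at their last vertex in $C'$ therefore gives
$$U_v^C=U_v^{C'}+\sum_{w\in C'\setminus C}F^{C'}_{wv}U_w^C.$$
If $w\in C'\setminus C$ and $F^{C'}_{wv}>0$, some path from $w$ to $v$ avoids $C$. Then $C$ separates $L_{k+1}$ from $w$, and $U_w^C\in\mathcal K_k$ by induction. As $\mathcal K_k$ is a convex cone, $U_v^C\in\mathcal K_k$. ∎

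### S1.2 Proofs of Theorem 1 and Corollary 1

Only the converse part of Theorem 1 remains. Suppose $P$ is linked from $A$ and $|A|=|P|$. Then $\det(T_{wi})_{w\in A,i\in P}$ is a nonzero polynomial in $\beta$: setting $\beta=1$ on the linking paths and $\beta=0$ elsewhere gives a permutation matrix. Call $\beta$ *generic* if none of these finitely many polynomials vanishes. Generic points are dense.

Fix a generic positive $\beta$. For $j\ne X$, the set $\mathrm{pa}(j)$ is linked from some $A\subseteq L_{\ell(j)-1}$ of the same size. Since
$$\Big\|\sum_i x_iU_i\Big\|^2\ge\sum_{w\in A}\sigma_w^2\Big(\sum_iT_{wi}x_i\Big)^2,$$
there is a constant $K_\beta$, independent of $\sigma$, such that

$$\|U_i^*\|\le K_\beta\Big/\min_{w\in L_{\ell(j)-1}}\sigma_w,\qquad i\in\mathrm{pa}(j). \tag{S.1}$$

Take $\sigma_v=\gamma^{\ell(v)}$ with $\gamma\ge1$. By (S.1), $\tau\ge K'/\gamma$ for some $K'>0$ independent of $\gamma$. If $v$ has level $h$, then $\|Y\|\ge T_{vY}\gamma^h$, so $\rho\le c/(T_{vY}\gamma^h)$. Choosing $\gamma=K'/t$ proves the theorem.

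For the corollary, recall that the law of a Gaussian sample partial correlation depends only on its population value $\varrho$ and the degrees of freedom (Anderson, 2003, Chapter 4). Its $F$-test rejects with the correct sign with probability tending to one if $n\varrho^2\to\infty$. Its power stays away from one if $n\varrho^2$ is bounded.

Both sufficiency statements follow from this and $|\rho|\ge\lambda^h$. For necessity, use the parameters just constructed. They satisfy $\lambda^h\le\rho\le Kt_n^h$, so $\lambda=O(t_n)$ and $\rho=O(t_n^h)$. ∎

### S1.3 Proof of Lemma 2

*The parameters.* A *side arrow* is an arrow that ends on $\pi$ but is not an arrow of $\pi$. Let $\beta^0$ equal one on the arrows of $\pi$ and zero on the side arrows. On the other arrows, choose positive values for which the determinants of the linkings in (M3) are nonzero. The argument of Section S1.2 permits this, because those linkings avoid $\pi$.

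For large $\Lambda$, choose a generic positive $\beta$ such that:

- $\beta\to\beta^0$ as $\Lambda\to\infty$;
- side arrows into $j_2,\dots,j_q$ have coefficients at least $\Lambda^{-1/2}$;
- all other side arrows have coefficients at most $\Lambda^{-2}$.

Then $T_{wv}\to1$ whenever $w$ precedes $v$ on $\pi$. In particular, $c\to1$.

Let $\gamma\geq1$. Put $\sigma_X=1$ and $\sigma_{j_m}=\gamma^m$. For the remaining vertices, put
$$\sigma_v=\Lambda^{-1}\gamma^{\ell(v)/2}\quad(v\in\pi),\qquad \sigma_v=\Lambda\gamma^{\ell(v)/2}\quad(v\notin\pi).$$
Below, $o(1)$ refers to $\gamma\to\infty$ followed by $\Lambda\to\infty$, and $K$ denotes constants independent of both.

*Unmarked vertices.* By (M1) and (M2), $\ell(j_m)\le2m-1$. So $\sigma_w\ge\Lambda^{-1}\gamma^{\ell(w)/2}$ for every $w$. For an unmarked $v\ne X$, (S.1) bounds $r_{iv}$ below by $\gamma^{-1/2}$ times a positive constant depending on $\Lambda$. Thus $r_{iv}\ge1/\gamma$ for large $\gamma$.

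*Marked vertices.* Let $j=j_m$, let $b$ be its predecessor on $\pi$, and put $P=\mathrm{pa}(j)\setminus\{b\}$ and $s=\gamma^{m-1}$. Consider any
$$W=x_bU_b+\sum_{i\in P}x_iU_i\quad\text{with }\|W\|=s.$$
Its component along $\varepsilon_w$ gives

$$\Big|x_bT_{wb}+\sum_{i\in P}x_iT_{wi}\Big|\le s/\sigma_w. \tag{S.2}$$

For each parent $i$, $\|U_i^*\|$ is the maximum of $|x_i|/s$ over such $W$.

Suppose $m=1$, so that $b=X$ and $\|U_b\|=s=1$. Every $w\in P$ lies off $\pi$ and has $\sigma_w\ge\gamma^{1/2}$ and $T_{wX}=0$. The matrix $(T_{wi})_{w,i\in P}$ is unit triangular. Hence (S.2) gives $|x_i|\le K\gamma^{-1/2}$ on $P$. Taking $w=X$ then gives $|x_b|\le1+o(1)$. Consequently, for large $\Lambda$ and then large $\gamma$,

$$r_{bj}\ge\frac{1-o(1)}{\gamma},\qquad r_{ij}\ge\frac1\gamma\quad(i\in P),\qquad \|U_b\|=(1+o(1))s. \tag{S.3}$$

We next verify (S.3) for $m\ge2$. Let $w\notin\pi$ have level $2m-2$. Any path from $w$ to $b$ contains a side arrow. The head of that arrow is not among $j_2,\dots,j_{m-1}$, by (M2). It is not among $j_m,\dots,j_q$ either, since these follow $b$. So $T_{wb}\le K\Lambda^{-2}$.

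By (M2), every $w$ contributing to $U_b=\sum_wT_{wb}\varepsilon_w$ has level at most $2m-2$. The contributions have the following norms:

- $(1+o(1))s$ for $w=j_{m-1}$;
- $o(s)$ for $X$, for earlier marks, and for unmarked vertices of level below $2m-2$;
- at most $Ks/\Lambda$ for unmarked vertices of level $2m-2$, whether on or off $\pi$.

Thus $\|U_b\|=(1+o(1))s$.

Let $A$ be the set of starting vertices in (M3). They lie off $\pi$ and have level exactly $2m-2$, so $\sigma_w=\Lambda s$ on $A$. By the choice of $\beta^0$, the matrix $(T_{wi})_{w\in A,i\in P}$ has a bounded inverse for large $\Lambda$. Applying (S.2) on $A$, and then at $j_{m-1}$, gives
$$\max_{i\in P}|x_i|\le K\Lambda^{-1}(1+|x_b|),\qquad (1-o(1))|x_b|\le1+K\max_{i\in P}|x_i|.$$
Hence $|x_b|\le1+o(1)$, and $|x_i|\le K/\Lambda$ on $P$. It follows that $r_{bj}\ge(1-o(1))/\gamma$, and that $r_{ij}\ge\Lambda^{1/2}/(K\gamma)$ on $P$. This proves (S.3).

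*Conclusion.* We have $\tau\ge(1-o(1))/\gamma$. At every mark,
$$\|g_j\|\ge\langle X,U_b\rangle/\|U_b\|=(1-o(1))/s,$$
so the mark contributes at least $(1-o(1))\gamma^2$ to (3.2). Therefore $\omega^2/c^2\ge(q-o(1))\gamma^2$.

Given $\eta'>0$, fix $\Lambda$ so that the $o(1)$ terms in the bounds for $\tau$ and $\omega^2/c^2$ are at most $\eta'$ for all large $\gamma$. Then take $\gamma=(1-\eta')/t$. For small $\eta'$, this proves the lemma. ∎

### S1.4 Proof of Theorem 3

*Upper bound.* Divide each $U_v$ by $T_{Xv}$. Then
$$\langle U_v,X\rangle=1,\qquad \sum_i\beta_{ij}=1,\qquad c=1,\qquad g_j=\sum_iU_i^*.$$
Put $R_j=\|g_j\|\in(0,1]$ and $R_X=1$. For weights $\phi:V\to[0,\infty)$, define the seminorm
$$\Big\|\sum_vx_v\varepsilon_v\Big\|_\phi^2=\sum_v\phi(v)x_v^2\sigma_v^2.$$

For $k\ge1$, let $\phi_k(v)$ be the length of $[\lambda^{2k},\lambda^{2k-2}]\cap[0,R_v^2]$. Since $\tau^2(1-\lambda^2)=\lambda^2$,

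$$\tau\|W\|_{\phi_k}\le\lambda^k\|W\|\quad\text{for all }W. \tag{S.4}$$

We claim that $\tau\|U_j\|_{\phi_k}\le1$ for every $j$. For $j=X$ this follows from (S.4). Assume it for the parents of $j$. If $R_j\le\lambda^k$, then $\phi_k(j)=0$, and the claim follows by convexity.

Otherwise $\phi_k(j)\le R_j^2-\lambda^{2k}$. Put $s=\tau\sigma_jR_j$, and write $A=g_j/R_j^2=\sum x_iU_i$. Then $\|A\|=1/R_j$ and $\sum x_i=\langle A,X\rangle=1$. Also
$$s|x_i|\le s\|A\|\|U_i^*\|=\tau\sigma_j\|U_i^*\|\le\beta_{ij}.$$
So in the identity
$$U_j=\sum_i(\beta_{ij}-sx_i)U_i+(sA+\varepsilon_j),$$
the coefficients $\beta_{ij}-sx_i$ are nonnegative and sum to $1-s$. By (S.4),
$$\tau^2\|sA+\varepsilon_j\|_{\phi_k}^2\le\frac{s^2\lambda^{2k}}{R_j^2}+\tau^2\sigma_j^2(R_j^2-\lambda^{2k})=s^2.$$
The triangle inequality gives $\tau\|U_j\|_{\phi_k}\le(1-s)+s=1$, proving the claim.

Finally, $R_v^2\le\lambda^{2h}+\sum_{k=1}^h\phi_k(v)$, and $\|Y\|=1/\rho\le\lambda^{-h}$ by Theorem 1. Hence
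$$1+\omega^2=\sum_vR_v^2T_{vY}^2\sigma_v^2\le\lambda^{2h}\|Y\|^2+\sum_{k=1}^h\|Y\|_{\phi_k}^2\le1+\frac h{\tau^2}.$$
So $\kappa\le h$.

*Lower bound.* We construct a marked path with $q=\lceil h/2\rceil$, working backward. Call $v$ *$k$-minimal* if it lies in $L_k$ and has no proper ancestor in $L_k$. Choose a $(2q-1)$-minimal vertex $j_q$, and any path from it to $Y$.

Suppose $j_m$ is $(2m-1)$-minimal and $m\ge2$. Link $\mathrm{pa}(j_m)$ from $L_{2m-2}$. Among the linking paths, let $Q$ be the one whose starting vertex $w$ comes first in a fixed topological order. Since $w\in L_{2m-2}$, it has a $(2m-3)$-minimal proper ancestor, which we call $j_{m-1}$. Let $\pi$ run from $j_{m-1}$ to $w$, along $Q$, and then to $j_m$. At the end, $j_1$ is $1$-minimal, so its only parent is $X$.

Conditions (M1) and (M2) hold by construction. The other linking paths for $j_m$ avoid $Q$, and their vertices lie strictly between $w$ and $j_m$ in the order. The only vertices of $\pi$ in that range belong to $Q$. So (M3) holds, and Lemma 2 gives $\kappa\ge q$.

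*Attainment.* Join diagrams in series, identifying the outcome of each with the independent variable of the next. Each block retains its own $r_{ij}$, the total effects multiply, and by (3.2) the ratios $\omega^2/c^2$ add. By scale invariance, the parameters of the blocks can be chosen freely. Therefore upper bounds on $\kappa$ add over the blocks. So do the lower bounds of Lemma 2, applied with a common $t$.

Take $a$ diamonds $X\to M_1,M_2\to Y$ and $b$ single arrows. All paths from $X$ to a given vertex have the same length, so $h=2a+b$. Each block has a marked path with one mark. Each also has $\kappa\leq1$ by the sufficiency part of Theorem 4, whose proof does not use this paragraph. Thus $\kappa=a+b$, which takes every integer value from $\lceil h/2\rceil$ to $h$. ∎

### S1.5 Proof of Lemma 3

Let $D=\sum a_ib_i$, and draw an index $I$ with probabilities $a_ib_i/D$. The random vectors
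$$\zeta=\frac{(\psi(u_I),\,\chi(u_I))}{a_I},\qquad \xi=\frac{t\,(\langle y,u_I^*\rangle,\,-\langle y',u_I^*\rangle)}{b_I}$$
lie in the unit disc of $\mathbb R^2$. Since $w=\sum\langle w,u_i^*\rangle u_i$ for every $w$,
$$E(\zeta\cdot\xi)=\frac tD\{\psi(y)-\chi(y')\}=0.$$

Let $A$ and $B$ be the means of the first coordinates of $\zeta$ and $\xi$, and let $e=(1,0)$. Then
$$E\{(\zeta-Ae)\cdot(\xi-Be)\}=-AB,$$
$$E|\zeta-Ae|^2\le1-A^2,\qquad E|\xi-Be|^2\le1-B^2.$$
The Cauchy–Schwarz inequality gives $A^2B^2\le(1-A^2)(1-B^2)$, that is, $A^2+B^2\le1$. This is the assertion, because $A=\psi(\sum b_iu_i)/D$ and $B=t\langle y,\sum a_iu_i^*\rangle/D$. ∎

### S1.6 Proof of Theorem 4

*Sufficiency.* Keep the normalization of Section S1.4. Let $N=\tau\|\cdot\|_\phi$, with $\phi(X)=0$ and $\phi(j)=R_j^2$ otherwise. Let $N_0(W)=\tau\|W-\langle W,X\rangle X\|$. Then $N\le N_0\le\tau\|\cdot\|$ and $N(Y)=\tau\omega$. Moreover,

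$$N(U_j)^2=N\Big(\sum_i\beta_{ij}U_i\Big)^2+\tau^2\sigma_j^2R_j^2. \tag{S.5}$$

We prove by induction that $N(U_j)\le1$, starting from $N(X)=0$. If $X\in\mathrm{pa}(j)$, then $\|U_X^*\|\ge1$ gives $\tau\sigma_j\le\beta_{Xj}$. So
$$N(U_j)\le\sum_{i\ne X}\beta_{ij}+\tau\sigma_j\le1.$$

Now let $j\in L_2$, with $p$ parents. Let $C$ be a minimum separator of $L_2$ from $\mathrm{pa}(j)$. It is linked from $L_2$, and $|C|\le p-2$ by (6.1). Put $W_i=U_i^C$ and $\mu_i=\langle W_i,X\rangle$.

Lemma 1 gives $W_i\in\mathcal K_1$, which means that $N_0(W_i)\le\mu_i$. Taking the inner product of (4.1) with $X$ gives $\sum_wF_{wi}^C=1-\mu_i$. The induction hypothesis then yields $N(U_i-W_i)\le1-\mu_i$.

By (4.1), the subspace
$$E^0=\Big\{\sum x_iU_i:\ \sum x_i(U_i-W_i)=0\Big\}$$
of $E_j$ has dimension at least two. Let $y=g_j/R_j$, and choose a unit vector $y'\in E^0$ orthogonal to $y$. Since $g_j$ is the projection of $X$ onto $E_j$, $y'$ is orthogonal to $X$. So $N_0(y')=\tau$.

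Choose a linear functional $\psi$ with $|\psi|\le N$ and $\psi(\sum\beta_{ij}U_i)=N(\sum\beta_{ij}U_i)$. As $|\psi|\le\tau\|\cdot\|$, we have $\psi(y)^2+\psi(y')^2\le\tau^2$. The quadratic form $N_0^2-\psi^2$ is thus positive semidefinite, with value at least $\psi(y)^2$ at $y'$.

Let $H$ be its bilinear form. Set $\psi'=\psi(y)H(y',\cdot)/H(y',y')$, or $\psi'=0$ if $\psi(y)=0$. By the Cauchy–Schwarz inequality,
$$\psi^2+\psi'^2\le N_0^2,\qquad \psi'(y')=\psi(y).$$

Define the linear functional $\chi$ on $E_j$ by $\chi(U_i)=\psi'(W_i)$. It agrees with $\psi'$ on $E^0$, so $\chi(y')=\psi(y)$. Also
$$\{\psi(U_i)^2+\chi(U_i)^2\}^{1/2}\le|\psi(U_i-W_i)|+N_0(W_i)\le1.$$
Apply Lemma 3 with $a_i=1$, $b_i=\beta_{ij}$ and $t=\tau\sigma_j$. It shows that the right side of (S.5) is at most one, which completes the induction.

Thus $\kappa\le1$, so $|S|\ge\min|Z_{ij}|$ and the test is superfluous. Lemma 2 with one mark gives $\kappa=1$.

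*Necessity.* Suppose (6.1) fails. We find a marked path with at least two marks. If $h\ge3$, Section S1.4 provides one.

Otherwise $h=2$, and some $j\in L_2$ with $p$ parents has $\delta_2(j)=1$. Take $p-1$ disjoint paths from $L_2$ to $\mathrm{pa}(j)$, each stopped at its first vertex in $\mathrm{pa}(j)$. The remaining parent $b$ lies on none of them. It is not in $L_2$, since it would then supply a $p$th path. It is not $X$, since $j\in L_2$. So $b$ is a child of $X$. Continue $X\to b\to j$ to $Y$, and mark $j_1=b$ and $j_2=j$. Conditions (M1)–(M3) hold.

Lemma 2 now gives $\kappa\ge2$. Apply it with $\eta=1/2$ and $t=1.1z_{\alpha/2}n^{-1/2}$, and realize the parameter by data with an exact fit. For large $n$, every $Z_{ij}$ exceeds $z_{\alpha/2}$, while
$$S^2\le nt^2/1.5<z_{\alpha/2}^2.$$
So the test is erroneous. ∎

### S1.7 Proof of Theorem 5

Change the signs of the mediators and of $Y$ so that all $\hat a_i,\hat b_i>0$. Let $z$ be the smallest of the $2p$ $t$-statistics. Let $u_i$ be the residual vector of $M_i$, and let $u_i^*$ be the dual basis of their span. Put
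$$k=z\{(n-2)S_{XX}\}^{-1/2},\qquad t=zs.$$
Then $\hat a_i\ge k\|u_i\|$ and $\hat b_i\ge t\|u_i^*\|$. Furthermore,
$$z^2(\hat b^T\hat V_a\hat b+\hat a^T\hat V_b\hat a)=k^2\Big\|\sum\hat b_iu_i\Big\|^2+t^2\Big\|\sum\hat a_iu_i^*\Big\|^2. \tag{S.6}$$

Let $x$ and $y$ be the unit vectors along $\sum\hat b_iu_i$ and $\sum\hat a_iu_i^*$. Since $p\ge2$, the span contains a plane through both. Let $J$ be a rotation of that plane by a right angle. Put
$$y'=Jy,\qquad \psi=k\langle x,\cdot\rangle,\qquad \chi=k\langle Jx,\cdot\rangle.$$
Then $\chi(y')=\psi(y)$, and $\psi(u_i)^2+\chi(u_i)^2\le k^2\|u_i\|^2\le\hat a_i^2$. Lemma 3 bounds (S.6) by $(\hat a^T\hat b)^2$, so $S_{\rm ind}\ge z$. ∎
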